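\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.57cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{Transfer Learning without a Liquid Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning estimates the risk-neutral density (RND) of a market with three option quotes by borrowing from a liquid proxy. We show that other illiquid markets can replace the proxy. Suppose that no two price curves in a population of markets agree at $r\ge2$ strikes, and that strikes have full support and are independent of prices. Then $r$ exact quotes per market identify the population among all laws on continuous curves, and hence the RND of every market on the strike window. We also find the minimax sup-norm rate for an unknown smooth and stable nonlinear model with $r\ge3$ factors, $\beta$-smooth densities, and separated strikes drawn independently from a known law. With $n$ training markets and $m$ exact quotes in each, it is slower than every power of $n$ for $m<r$, equal to $(\log n/n)^{\beta/(2\beta+r+3)}$ for $m=r$, and equal to $(\log n/n)^{\beta/(r+1)}$ for fixed $m>r$. Recovery is thus possible at $m=r$, although every candidate model then fits every quote exactly.
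\end{abstract}

\section{Introduction}

The risk-neutral density (RND) is the second derivative of the call price with respect to the strike (Breeden and Litzenberger, 1978). Its estimation is well understood when many strikes are quoted (A\"it-Sahalia and Lo, 1998; Bondarenko, 2003). When only a few are quoted, the missing information has to come from other markets.

Conti and Morelli (2025) take it from a liquid proxy. They fit a convex neural network to the implied volatility curve of the proxy, fine-tune it on the target, and report good recovery of the RND from three quotes. Shikhman et al.\ (2026) pre-train on thousands of simulated surfaces, and stress that the learned prior decides which of the densities compatible with the quotes is returned. The evidence for recovery in these papers is numerical. Both rely on a rich source of training data, which is hardest to find for the assets that need it most.

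We ask whether such a source is necessary. Suppose that we observe many markets, or one market on many dates, and never see more than three quotes at a time. There is an evident obstacle. A three-factor model can be calibrated to any three quotes, so the true model and a false one both have zero pricing error on the entire sample. No fourth quote is available to tell them apart.

The theory of learning from incomplete measurements accordingly asks for redundancy. Completing a matrix of rank $r$ uses $r+1$ entries per column (Pimentel-Alarc\'on, Boston and Nowak, 2016). For nonlinear signal sets of dimension $r$, the identification theorem of Tachella, Chen and Davies (2023) requires more than $r$ measurements per signal, and it does not address sample complexity. Fewer measurements are known to suffice in two special cases. A linear model can be learned from covariances, with two random observations per curve (Yao, M\"uller and Wang, 2005; Cao, Liang and Valiant, 2023). A model that is monotone in a single factor is identified by conditional quantiles (Matzkin, 2003). Neither argument covers several nonlinear factors. Generative methods trained on partial observations (Bora, Price and Dimakis, 2018) recover the signal law when the measurement law determines it, which here is the very point at issue.

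We make two contributions. The first concerns identification. Someone who has seen arbitrarily many liquid markets can recover every curve from any $r$ quotes exactly when no two curves of the population agree at $r$ strikes. We prove that under this same condition, with $r\ge2$ and strikes of full support drawn independently of prices, the liquid markets are not needed. The law of $r$ exact quotes determines the whole population. The proof needs only continuity of the curves, and uniqueness holds among all populations, including those that violate the condition.

The second concerns the cost of illiquidity. For smooth and stable models with $r\ge3$ factors and a known design of separated strikes, we determine how the minimax risk for the RND depends on the number $m$ of exact quotes per training market. Polynomial rates begin exactly at $m=r$. For three factors, three quotes and $\beta$-smooth densities, the rate is
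\[
(\log n/n)^{\beta/(2\beta+6)} .
\]
For comparison, estimating one RND from $n$ noisy quotes of a single market has exponent $\beta/(2\beta+5)$ (Stone, 1982). Our estimator does not minimize a pricing error. It uses the fact that, under the correct model, the calibrated factors do not depend on which strikes were quoted. Estimation from an independence restriction goes back to Manski (1983). The new step is to turn this restriction into a divergence equation, whose solution gives test functions of optimal variance.

Section \ref{sec:setup} describes the setting and the procedure, Section \ref{sec:theory} states the results, and Section \ref{sec:end} discusses their limits. All theorems and lemmas are proved in the Appendix.

\section{Transfer Learning from Illiquid Markets}\label{sec:setup}

We fix a maturity and express strikes and undiscounted prices in units of the forward. Let $I\subset(0,\infty)$ be a compact interval of strikes. A market is a call price curve $V\in C(I)$. It is \emph{arbitrage-free} if $V(x)=\E(S-x)^+$ on $I$ for some $S\ge0$ with mean one. When $V$ is twice differentiable, its RND on $I$ is $V''$. For a tuple $\bx=(x_1,\dots,x_k)$ we write $V(\bx)=(V(x_1),\dots,V(x_k))$.

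A \emph{population} is a Borel probability $\Pi$ on $C(I)$, and $\cS$ denotes its support. A training market reveals strikes $X$ and quotes $Y=V(X)$, where $V\sim\Pi$ and $X$ is independent of $V$.

\begin{definition}
A population is \emph{$r$-determined} if no two distinct curves in $\cS$ agree at $r$ distinct strikes.
\end{definition}

This is the uniqueness half of the classical notion of an $r$-parameter family (Tornheim, 1950; Karlin and Studden, 1966). If it fails, then even full knowledge of $\Pi$ does not allow every curve to be recovered from every set of $r$ quotes. Prices agree exactly where implied volatilities agree, so the condition can be checked on either. In the following examples the population is supported on a compact subset of the family described.

\begin{example}[Translates of a convex smile]
Let $\Sigma_0$ be an unknown differentiable and strictly convex function, and consider the smiles $\lambda\Sigma_0((x-a)/\lambda)+b$ with $\lambda>0$. The derivative of the difference of two of them vanishes only where $(x-a)/\lambda=(x-a')/\lambda'$. So it has at most one zero, unless the difference is constant. By Rolle's theorem the population is $3$-determined. The family contains the translations of a proxy smile, which is how Conti and Morelli (2025) describe the target in their main simulation.
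\end{example}

\begin{example}[Densities with few crossings]
Take continuous densities on $(0,\infty)$ with mean one, any two of which agree at no more than $r+1$ points. The difference of two call curves and its derivative tend to zero at $0$ and at $\infty$. If the difference had $r$ zeros, its second derivative would have $r+2$. Hence the population is $r$-determined. With $r=3$ this covers the hyperbolic model of Eberlein and Keller (1995), whose log-densities in log-price are arcs of conics and meet at most four times. It also covers the tilts $q_0(x)\exp(P(\log x))$ of an unknown positive continuous density $q_0$ by polynomials of degree at most four.
\end{example}

\begin{example}[Smooth models, locally]
Let $f(\theta,x)$ be a smooth pricing model with $r$ parameters, and suppose that its $r$ sensitivities $\partial_{\theta_j}f(\theta_0,\cdot)$ have a nonzero Wronskian at $x_0$. The map from $\theta$ to the first $r$ divided differences of $f(\theta,\cdot)$ at $\bx$ is then injective near $\theta_0$, uniformly for strikes near $x_0$. The model is therefore $r$-determined on a small parameter ball and a small strike window.
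\end{example}

Algorithm \ref{alg} summarizes the procedure that attains the optimal rates. Its ingredients are defined in Sections \ref{sec:rates} and \ref{sec:pre}.

\begin{algorithm}[H]
\caption{RND estimation without a liquid proxy}\label{alg}
\begin{algorithmic}[1]
\Require $n$ training markets with $m\ge r$ quotes each, and $r$ target quotes $(\bx,\by)$
\State \textbf{Pre-training on the illiquid markets}
\State On half of the markets, fit a rough model $g$ to the distribution of quotes (Lemma \ref{lem:start})
\For{each of a sequence of fresh blocks of markets}
\State Calibrate $g$ to $r$ quotes of every market in the block
\State If $m=r$, measure how the calibrated factors depend on the quoted strikes
\State If $m>r$, measure the pricing error at one further quote
\State Correct $g$, halving the bound on its error (Lemma \ref{lem:half})
\EndFor
\State \textbf{Transfer to the target}
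\State Solve $g(\hat\theta,\bx)=\by$ and \Return $\partial_x^2g(\hat\theta,\cdot)$
\end{algorithmic}
\end{algorithm}

\section{Recovery of the RND}\label{sec:theory}

\subsection{Identification}

Once $r-1$ quotes are fixed, the remaining curves of an $r$-determined population cannot meet at another strike. A curve therefore keeps its rank as the last strike moves between two fixed ones, which suggests reading it off as a conditional quantile. That argument presupposes that the population is $r$-determined. The following lemma allows us to exclude all other explanations of the data as well.

Call two points of $\R^3$ \emph{comparable} if they are distinct and one is at least as large as the other in every coordinate.

\begin{lemma}[Measures on antichains]\label{lem:anti}
Let $\mu$ be a probability on $\R^3$ such that two independent draws from $\mu$ are almost surely not comparable. Then no other probability on $\R^3$ has the same three bivariate marginals.
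\end{lemma}

The proof starts from the inclusion--exclusion identity that expresses the trivariate Kendall's tau through bivariate ones (Nelsen, 1996; see also Joe, 1997).

\begin{theorem}[Identification without a proxy]\label{thm:id}
Let $r\ge2$ and let $\Pi$ be $r$-determined. Let the strikes $X$ be independent of the curve and have a law with support $I^r$. If an arbitrary population $\Pi'$ produces the same law of $(X,V(X))$ as $\Pi$, then $\Pi'=\Pi$.
\end{theorem}

The law of $r$ quotes thus determines $\cS$, and a market in $\cS$ is the only curve of $\cS$ through its own $r$ quotes. The hypothesis is itself identified: two populations with the same law of $r$ quotes are either both $r$-determined or both not.

\subsection{Consistency}

Since uniqueness holds among all populations, a consistent estimator need not impose a factor structure. Let $d_W$ be the $1$-Wasserstein distance, and let $\mathcal K$ be a known compact subset of $C^2(I)$. For a law $\Pi'$ on $\mathcal K$, draw $V$ from $\Pi'$ and, independently, $X$ from the observed tuples $X_1,\dots,X_n$. Let $\hat\Pi_n$ minimize over $\Pi'$ the distance $d_W$ between the law of $(X,V(X))$ and the empirical law of the data. This is a convex problem.

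\begin{corollary}[A market as its own proxy]\label{cor:cons}
Let $(V_i,X_i)$ be stationary and ergodic, with each pair as in Theorem \ref{thm:id}, and suppose that $\cS\subset\mathcal K$. Then $\hat\Pi_n\to\Pi$ weakly, almost surely. For a target $V\in\cS$ quoted at $r$ distinct strikes $\bx$, let $\hat q_{n,h}$ be the average of $U''$ under $\hat\Pi_n(dU)$ with weights $(h-|U(\bx)-V(\bx)|)^+$. Then, almost surely,
\[
\lim_{h\downarrow0}\ \limsup_{n\to\infty}\ \|\hat q_{n,h}-V''\|_\infty=0 .
\]
\end{corollary}

\subsection{Minimax Rates}\label{sec:rates}

Fix $r\ge3$, $m\ge1$ and $\beta>0$, and put $s=\beta+2$. The $C^s$ norm bounds the derivatives up to order $k$, the largest integer below $s$, and the $(s-k)$-H\"older seminorms of those of order $k$. Quoted strikes are at least $\Delta$ apart, where $0<\Delta\le |I|/(20(m+r))$. Let $\cX_j$ be the set of $j$-tuples in $I$, in any order, with this spacing. Fix reference strikes $\bx^*\in\cX_r$ and a constant $M$, sufficiently large in terms of the preceding data.

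\begin{assumption}[Factor model]\label{as:f}
The curves are $V=f(\theta,\cdot)$. The unknown function $f:\R^r\times I\to\R$ belongs to the class $\cF$ defined by
\begin{itemize}
\item[(F1)] $f(\theta,\bx^*)=\theta$;
\item[(F2)] $\|f\|_{C^s(B(0,R)\times I)}\le MR$ for all $R\ge1$;
\item[(F3)] $|f(\theta,\bx)-f(\theta',\bx)|\ge|\theta-\theta'|/M$ for all $\theta,\theta'\in\R^r$ and $\bx\in\cX_r$.
\end{itemize}
The factor $\theta$ has an unknown density $\rho$, whose support $\Theta\subset \bar B(0,M)$ is an unknown compact convex set containing a ball of radius $1/M$. On $\Theta$ we have $1/M\le\rho\le M$, and the curves $f(\theta,\cdot)$ are arbitrage-free.
\end{assumption}

Condition (F1) labels each market by its unobserved prices at the reference strikes. Condition (F3) is a stable form of $r$-determinacy, required only at separated strikes. No smoothness of $\rho$ is assumed.

\begin{assumption}[Training data]\label{as:d}
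We observe $X_i\in\cX_m$ and $Y_i=f(\theta_i,X_i)+\varepsilon_i$ for $i=1,\dots,n$. The triples $(\theta_i,X_i,\varepsilon_i)$ are i.i.d. The strikes $X_i$ are independent of $\theta_i$ and have a known density $\pi$ with $1/M\le\pi\le M$ on $\cX_m$. The errors satisfy $|\varepsilon_{ij}|\le\sigma$ and are otherwise arbitrary.
\end{assumption}

From these data one builds a rule $\hat q$ that maps $r$ target quotes $(\bx,\by)$ to a function on $I$. Its loss is the worst error over all targets and all sets of quoted strikes,
\[
L(\hat q)=\sup\Big\{\|\hat q(\bx,\by)-\partial_x^2f(\theta,\cdot)\|_\infty:\ \theta\in\Theta,\ \bx\in\cX_r,\ |\by-f(\theta,\bx)|_\infty\le\sigma\Big\}.
\]
The minimax risk is $R_n(m,\sigma)=\inf_{\hat q}\sup\E L(\hat q)$, where the supremum runs over the models allowed by the two assumptions. The rule may depend on $r,\beta,M,\sigma$ and the design.

\begin{theorem}[The cost of illiquidity]\label{thm:rates}
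Under Assumptions \ref{as:f} and \ref{as:d} with exact quotes, the following hold as $n\to\infty$ with $m$ fixed.
\begin{itemize}
\item[(a)] If $m<r$, then $n^\gamma R_n(m,0)\to\infty$ for every $\gamma>0$.
\item[(b)] If $m=r$, then $R_n(m,0)\asymp(\log n/n)^{\beta/(2\beta+r+3)}$.
\item[(c)] If $m>r$, then $R_n(m,0)\asymp(\log n/n)^{\beta/(r+1)}$.
\end{itemize}
\end{theorem}

Part (b) is the main case, since every $g\in\cF$ then fits every training market exactly. Part (a) holds even though the target has $r$ exact quotes. It is caused by nonlinearity, as two quotes per market would determine the covariance function, and hence the span, of a linear model. Part (c) shows that one redundant quote improves the exponent and that further quotes do not.

Errors in the quotes, such as rounding or a bid--ask bounce, add a term that is optimal up to a logarithm.

\begin{theorem}[Inexact quotes]\label{thm:noise}
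Under Assumptions \ref{as:f} and \ref{as:d}, let $m\ge r$, and let $\varrho_n$ be the rate in (b) or (c) above. There are $c,C>0$ such that, for all large $n$ and all $\sigma\in(0,1/2]$,
\[
c\big(\varrho_n+\sigma^{\beta/s}\big)\ \le\ R_n(m,\sigma)\ \le\ C\big(\varrho_n+(\sigma\log(1/\sigma))^{\beta/s}\big).
\]
\end{theorem}

\subsection{Pre-training}\label{sec:pre}

The upper bounds rest on two lemmas, both under Assumptions \ref{as:f} and \ref{as:d} with $m\ge r$. Write $\|u\|_\Theta=\sup_{\Theta\times I}|u|$.

\begin{lemma}[Rough model]\label{lem:start}
For every $\delta_0>0$ there are $\sigma_0,c,C>0$ such that, if $\sigma\le\sigma_0$, one can construct from $N$ markets an estimator $g\in\cF$ with $\PP(\|f-g\|_\Theta>\delta_0)\le Ce^{-cN}$.
\end{lemma}

\begin{lemma}[Halving the error]\label{lem:half}
Put $a=2+(r-1)/s$ if $m=r$ and $a=(r+1)/s$ if $m>r$. There are $\delta_0,c,C>0$ with the following property. Let $g\in\cF$ be fixed, and let $0<\delta\le\delta_0$ satisfy $\sigma\log(1/\delta)\le c\delta$. From $g$, $\delta$ and $N$ markets one can construct $g'\in\cF$ such that, whenever $\|f-g\|_\Theta\le\delta$,
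\[
\PP\big(\|f-g'\|_\Theta>\delta/2\big)\le C\delta^{-C}\exp(-cN\delta^{a}).
\]
\end{lemma}

The idea for $m=r$ is as follows. Consider the pricing error $e$ that $g$ would make at an unquoted strike. Moving the $j$th quote to that strike shifts the calibrated factor by approximately $eW_j$, where $W_1,\dots,W_r$ is a basis of $\R^r$. We never see this shift in a single market, but we see its effect on the distribution of calibrated factors. Test functions $\psi_j$ for which $\sum_jW_j\cdot\nabla\psi_j$ is close to a point mass then reveal $e$ at that point.

\section{Concluding Remarks}\label{sec:end}

If any $r\ge2$ quotes suffice to recover a market after unlimited training on liquid markets, then training on markets with $r$ quotes at independent random strikes suffices too. In the smooth model of Section \ref{sec:rates}, $r$ is also the smallest number of training quotes that allows a polynomial rate.

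The independence of strikes and prices is essential. Without it, any $g\in\cF$ explains $r$ quotes per market by relabelling the factors. The results concern the window $I$ and say nothing about the tails beyond it. They are statistical: we do not claim an efficient implementation of Algorithm \ref{alg}, or that gradient training of a network attains these rates. Adaptation to unknown smoothness and to an unknown law of the strikes remains open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item A\"it-Sahalia, Y. and Lo, A. W. (1998). Nonparametric estimation of state-price densities implicit in financial asset prices. \emph{Journal of Finance} 53.
\item Bondarenko, O. (2003). Estimation of risk-neutral densities using positive convolution approximation. \emph{Journal of Econometrics} 116.
\item Bora, A., Price, E. and Dimakis, A. G. (2018). AmbientGAN: Generative models from lossy measurements. \emph{ICLR}.
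\item Breeden, D. T. and Litzenberger, R. H. (1978). Prices of state-contingent claims implicit in option prices. \emph{Journal of Business} 51.
\item Cao, S., Liang, P. and Valiant, G. (2023). One-sided matrix completion from two observations per row. \emph{ICML}. arXiv:2306.04049.
\item Conti, A. and Morelli, G. (2025). Transfer learning (il)liquidity. arXiv:2512.11731.
\item Eberlein, E. and Keller, U. (1995). Hyperbolic distributions in finance. \emph{Bernoulli} 1.
\item H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Annals of Statistics} 49.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11.
\item Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman and Hall.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.
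\item Manski, C. F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51.
\item Matzkin, R. L. (2003). Nonparametric estimation of nonadditive random functions. \emph{Econometrica} 71.
\item Nelsen, R. B. (1996). Nonparametric measures of multivariate association. In \emph{Distributions with Fixed Marginals and Related Topics}. IMS.
\item Pimentel-Alarc\'on, D., Boston, N. and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE Journal of Selected Topics in Signal Processing} 10.
\item Shikhman, L. J., Galarnyk, M., Dash, A. and Welsh, N. A. (2026). Inverse learning of latent risk-neutral densities from irregular option quotes. arXiv:2607.27188.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.
\item Tachella, J., Chen, D. and Davies, M. (2023). Sensing theorems for unsupervised learning in linear inverse problems. \emph{Journal of Machine Learning Research} 24. arXiv:2203.12513.
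\item Tornheim, L. (1950). On $n$-parameter families of functions and associated convex functions. \emph{Transactions of the AMS} 69.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100.
\end{list}

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

Appendix \ref{app:id} proves the results on identification and consistency. Appendix \ref{app:pre} proves the two pre-training lemmas. Appendices \ref{app:up} and \ref{app:low} prove the upper and lower bounds of Theorems \ref{thm:rates} and \ref{thm:noise}.

\section{Proofs}

\subsection{Identification and Consistency}\label{app:id}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
Let $\mu'$ have the same bivariate marginals as $\mu$. Suppose that each set $A_j\subset\R^3$ depends only on the $j$th coordinate. From
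\[
\prod_j1_{A_j}+\prod_j(1-1_{A_j})=1-\sum_j1_{A_j}+\sum_{j<k}1_{A_j}1_{A_k}
\]
we obtain
\begin{equation}\label{eq:ie}
\mu\Big(\bigcap_j A_j\Big)+\mu\Big(\bigcap_j A_j^c\Big)=\mu'\Big(\bigcap_j A_j\Big)+\mu'\Big(\bigcap_j A_j^c\Big).
\end{equation}
Let $\mathcal C_p$ be the set of points comparable with $p$. Take each $A_j$ to be $\{y_j>p_j\}$ or $\{y_j\ge p_j\}$, using both kinds at least once. Then $\bigcap A_j$ and $\bigcap A_j^c$ lie in $\mathcal C_p$, and as the choice varies these sets cover $\mathcal C_p$. By \eqref{eq:ie},
\[
\mu(\mathcal C_p)=0\iff\mu'(\mathcal C_p)=0 .
\]
By hypothesis $\mu(\mathcal C_p)=0$ for $\mu$-almost every $p$. Hence comparable pairs are null for $\mu\otimes\mu'$. By symmetry and Fubini's theorem, $\mu(\mathcal C_p)=0$ for $\mu'$-almost every $p$, so comparable pairs are also null for $\mu'\otimes\mu'$. They are therefore null for $\bar\mu\otimes\bar\mu$, where $\bar\mu=\mu+\mu'$.

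Now fix any $p$ and take $A_j=\{y_j\le p_j\}$. Every point of $\bigcap A_j$ is comparable with every point of $\bigcap A_j^c$, so one of these two sets is $\bar\mu$-null. In both cases \eqref{eq:ie} gives $\mu(\bigcap A_j)=\mu'(\bigcap A_j)$. The distribution functions of $\mu$ and $\mu'$ coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
The law of $V(\bx)$ is the same under $\Pi$ and $\Pi'$ for a dense set of $\bx\in I^r$. It is weakly continuous in $\bx$, so it is the same for all $\bx$.

Fix $x_1<\dots<x_{r-2}$ in the interior of $I$, and let $\Pi_w$ be the conditional law of $V$ given that its values at these strikes are $w$. If $r=2$, there is no conditioning. For almost every $w$, the law $\Pi_w$ is carried by curves in $\cS$ with those values. Two distinct such curves agree at no more than one further strike.

By Fubini's theorem, Lebesgue-almost every triple $a_1<a_2<a_3$ to the right of the fixed strikes has the following property. For almost every $w$, two independent curves from $\Pi_w$ are almost surely either identical or different at all three $a_j$. In the second case their difference cannot alternate in sign at $a_1,a_2,a_3$, because it would have two further zeros. So the law of
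\[
\big(V(a_1),\,-V(a_2),\,V(a_3)\big)
\]
under $\Pi_w$ satisfies the hypothesis of Lemma \ref{lem:anti}.

The law of $w$ is the same under $\Pi$ and $\Pi'$. So are, for almost every $w$, the conditional bivariate marginals of this vector, since each involves only $r$ strikes in total. By Lemma \ref{lem:anti}, the two populations have the same marginal at $(x_1,\dots,x_{r-2},a_1,a_2,a_3)$. Such tuples are dense among the increasing tuples, so all marginals at $r+1$ strikes agree.

Finally, fix $r$ distinct strikes $\bx$. The map $V\mapsto V(\bx)$ is continuous and injective on the closed set $\cS$. By the Lusin--Souslin theorem it has a Borel image and a Borel inverse $H$. For each rational $x\in I$, the relation $V(x)=H(V(\bx))(x)$ holds $\Pi$-almost surely. It involves $r+1$ strikes, so it holds $\Pi'$-almost surely. Thus $V=H(V(\bx))$ under both laws, and $V(\bx)$ has the same distribution under both.
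\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
By the ergodic theorem and compactness, the empirical laws of the data and of the strikes converge almost surely in $d_W$. The curves in $\mathcal K$ are uniformly Lipschitz. Hence the criterion converges, uniformly in $\Pi'$, to the distance between the quote laws of $\Pi'$ and $\Pi$. Every weak limit point of $\hat\Pi_n$ makes this distance zero, and equals $\Pi$ by Theorem \ref{thm:id}.

The uniform and $C^2$ topologies agree on $\mathcal K$. For fixed $h$, it follows that $\hat q_{n,h}$ converges uniformly to the corresponding weighted average under $\Pi$, whose total weight is positive because $V\in\cS$. The compact sets $\{U\in\cS:|U(\bx)-V(\bx)|\le h\}$ decrease to $\{V\}$ as $h\downarrow0$, which proves the claim.
\end{proof}

\subsection{Pre-training}\label{app:pre}

Here and in Appendix \ref{app:up} we drop the arbitrage condition from Assumption \ref{as:f}, which only enlarges the model. Constants are uniform over this model.

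For $g\in\cF$ put $b(\theta,x)=\nabla_\theta g(\theta,x)$, and let $G_\bx(\theta)$ be the matrix with rows $b(\theta,x_j)$. By (F3), for $\bx\in\cX_r$ the map $\theta\mapsto g(\theta,\bx)$ is an injective local diffeomorphism with closed image. It is thus a $C^2$ diffeomorphism of $\R^r$, and $\|G_\bx^{-1}\|\le M$. Its inverse $T_g(\bx,\cdot)$ is the \emph{calibration map}. The first two derivatives of $g$ and of $T_g(\bx,\cdot)$ are uniformly bounded on bounded sets. The spacing condition ensures that the density $\pi_j$ of the first $j\le m$ strikes lies between positive constants on $\cX_j$.

\begin{proof}[Proof of Lemma \ref{lem:start}]
We use the first $r$ quotes of each market. Let $P_{f,\rho}$ be their joint law with the strikes when there are no errors.

We first show that $P_{f,\rho}=P_{g,\rho'}$ implies $f=g$ on $\Theta\times I$. The marginals of the two models agree at almost every tuple in $\cX_r$, and by continuity at every one. The increasing tuples in $\cX_r$ form a convex set, so $\det G_\bx(\theta)$ has a constant sign over these tuples and all $\theta$.

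Take an increasing tuple $(x_1,\dots,x_{r-2},a_1,a_2,a_3)\in\cX_{r+1}$. In the model $g$, the price at $a_2$ is a function, defined on $\R^r$, of the other $r$ prices. By Cramer's rule its derivatives with respect to the prices at $a_1$ and $a_3$ are ratios of two such determinants, so both are positive. Given the first $r-2$ prices, no two values of $(V(a_1),-V(a_2),V(a_3))$ are therefore comparable. Lemma \ref{lem:anti}, applied conditionally, shows that the two models have the same marginals on $\cX_{r+1}$.

If $(\bx^*,x)\in\cX_{r+1}$, the relation $V(x)=g(V(\bx^*),x)$ holds in the second model and hence in the first. By (F1) and continuity, $f(\cdot,x)=g(\cdot,x)$ on $\Theta$. For general $x$, choose $\bz\in\cX_r$ whose entries are at distance at least $\Delta$ from $x$ and from the reference strikes. Then $f(\theta,\bz)=g(\theta,\bz)$ on $\Theta$. The relation $V(x)=g(T_g(\bz,V(\bz)),x)$ also passes to the first model, and it gives $f(\theta,x)=g(\theta,x)$.

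The set of triples $(f,\Theta,\rho)$ is sequentially compact for locally uniform, Hausdorff and weak-$*$ convergence, by the theorems of Arzel\`a--Ascoli, Blaschke and Banach--Alaoglu. Both $P_{f,\rho}$ and $\|f-g\|_\Theta$ are continuous under these limits. Hence there is $\kappa>0$ such that
\[
d_W(P_{f,\rho},P_{g,\rho'})\le\kappa\quad\Longrightarrow\quad\|f-g\|_\Theta\le\delta_0 .
\]
Take a finite $\kappa/4$-net of the model laws, and select its element $P_{g,\rho'}$ closest to the empirical law. Errors move the empirical law by at most $\sqrt r\sigma$, which is below $\kappa/8$ if $\sigma_0$ is small. Hoeffding's inequality on a fine finite partition shows that the error-free empirical law is within $\kappa/8$ of $P_{f,\rho}$ with probability at least $1-Ce^{-cN}$. On that event the selected law is within $3\kappa/4$ of $P_{f,\rho}$.
\end{proof}

Let $\Theta^t$ denote the closed $t$-neighbourhood of $\Theta$. We need the following standard interpolation bound.

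\begin{lemma}\label{lem:interp}
Let $u=f-g$ with $f,g\in\cF$ and $\|u\|_\Theta\le\delta\le1$, and put $t=\delta^{1/s}$. Then $|\nabla^ju|\le C\delta t^{-j}$ on $\Theta^t\times I$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
The set $\Theta\times I$ is convex and bounded, and contains a ball of fixed radius. For $p\in\Theta^t\times I$, it therefore contains a ball of radius $ct$ within distance $Ct$ of $p$. On that ball the Taylor polynomial of $u$ at $p$ is bounded by $\delta+Ct^s\le C\delta$. Rescale by $t$ and use the equivalence of norms on polynomials of bounded degree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half}]
Put $u=f-g$, $t=\delta^{1/s}$ and $\ell=\eta t$, where $\eta\in(0,1/4)$ is a constant chosen in Step 5. Constants written $C$ do not depend on $\eta$, while $C_\eta$ and $c_\eta$ may. We choose $\delta_0$ and the constant in the condition on $\sigma$ after $\eta$. As $s>2$, we may then assume that $\sigma\le\delta$, that $\ell\le\Delta$, that $\delta/\ell$ is as small as needed, and that
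\begin{equation}\label{eq:negl}
C_\eta\big(\delta^2/\ell+\sigma\log(1/\ell)\big)\le\eta\delta .
\end{equation}

\emph{Step 1: the unobserved pricing error.} For $\bz\in\cX_r$ define
\[
D_\bz(\theta)=G_\bz(\theta)^{-1}u(\theta,\bz),\qquad e(\theta,x,\bz)=u(\theta,x)-b(\theta,x)\cdot D_\bz(\theta).
\]
Consider a market with factor $\theta$ whose first $r$ strikes are $\bz$. Let $T$ be the factor obtained by calibrating $g$ to those $r$ quotes. Taylor's formula for $T_g$ gives
\begin{equation}\label{eq:T}
T=\theta+D_\bz(\theta)+O(\delta^2+\sigma),\qquad |T-\theta|\le C\delta\le\ell/2 .
\end{equation}
By Lemma \ref{lem:interp}, on $\Theta^t\times I$ we have $|e|\le C\delta$ and $|\nabla_{\theta,x}e|\le C\delta/t$.

Take a grid of $O(\ell^{-r-1})$ points $(\theta_0,x_0)\in B(0,M+1)\times I$. Choose it as a product grid such that every point of $\bar B(0,M)$ is within $\ell/2$ of some $\theta_0$, and every strike is within $\ell$ of some $x_0$. Fix one grid point. Let $\cZ$ be the set of $\bz\in\cX_r$ whose entries are at distance at least $2\Delta$ from $x_0,x_1^*,\dots,x_r^*$. Its volume is at least $(|I|/2)^r$.

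Let $\bar e(\theta,x)$ and $\bar D(\theta)$ be the averages of $e$ and $D_\bz$ over $\bz\in\cZ$. By (F1), $u(\theta,x_j^*)=0$ and $b(\theta,x_j^*)$ is the $j$th unit vector $\be_j$. Thus $\bar e(\theta,x_j^*)=-\bar D_j(\theta)$, and
\begin{equation}\label{eq:u}
u(\theta_0,x_0)=\bar e(\theta_0,x_0)-\sum_{j=1}^rb_j(\theta_0,x_0)\,\bar e(\theta_0,x_j^*).
\end{equation}
So it suffices to estimate $\bar e(\theta_0,v)$ for $v\in\{x_0,x_1^*,\dots,x_r^*\}$.

\emph{Step 2: local averages.} Let $K$ be a smooth probability density that is positive in the open unit ball and zero elsewhere. Put $K_\tau(\theta)=\tau^{-r}K((\theta-\theta_0)/\tau)$. Let $J=I\cap[v-\ell,v+\ell]$, and write $\langle\cdot\rangle$ for the average over $(x,\bz)\in J\times\cZ$. For these pairs $(\bz,x)\in\cX_{r+1}$. Define
\[
A=\int K_\ell\,\rho\,d\theta,\qquad Q=\int K_\ell\,\rho\,\langle e\rangle\,d\theta .
\]
If $A>0$, then $\theta_0\in\Theta^\ell$, and the gradient bound on $e$ gives
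\begin{equation}\label{eq:QA}
|Q/A-\bar e(\theta_0,v)|\le C\ell\delta/t=C\eta\delta .
\end{equation}
If $\theta_0\in\Theta^{\ell/2}$, then $\Theta\cap B(\theta_0,3\ell/4)$ contains a ball of radius comparable to $\ell$. In that case $A\ge4a_0$, for a constant $a_0>0$ independent of $\eta$.

Let $\hat A$ be the sample mean of $K_\ell(T)$. By \eqref{eq:T}, its bias is at most $C\delta/\ell\le\eta$. The summands and their variance are bounded by $C\ell^{-r}$. Bernstein's inequality gives $|\hat A-A|\le2\eta$ outside an event of probability $2\exp(-c_\eta N\ell^r)$, and $\ell^r\ge c_\eta\delta^a$.

The next two steps construct $\hat Q$ such that
\begin{equation}\label{eq:Q}
\PP\big(|\hat Q-Q|>C\eta\delta\big)\le2\exp(-c_\eta N\delta^a).
\end{equation}

\emph{Step 3: estimation of $Q$ when $m>r$.} Write the first $r+1$ strikes of a market as $(\bz,x)$, and let $y$ be its quote at $x$. By \eqref{eq:T}, $y-g(T,x)=e(\theta,x,\bz)+O(\delta^2+\sigma)$. Let $\hat Q$ be the sample mean of
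\[
\frac{1_\cZ(\bz)\,1_J(x)}{|\cZ|\,|J|\,\pi_{r+1}(\bz,x)}\;K_\ell(T)\,\big(y-g(T,x)\big).
\]
Its bias is $O(\delta^2/\ell+\sigma)$. Each summand is bounded by $C\delta\ell^{-r-1}$ and is nonzero with probability at most $C\ell^{r+1}$. Bernstein's inequality bounds the probability of a deviation $\eta\delta$ by $2\exp(-c_\eta N\ell^{r+1})$. Together with \eqref{eq:negl}, this is \eqref{eq:Q}.

\emph{Step 4: estimation of $Q$ when $m=r$.} Fix $(x,\bz)\in J\times\cZ$. Let $\bz[j,x]$ be $\bz$ with its $j$th entry replaced by $x$, and put $W_j(\theta)=G_{\bz[j,x]}(\theta)^{-1}\be_j$. The vector $G_{\bz[j,x]}(D_{\bz[j,x]}-D_\bz)$ has $j$th entry $e$ and all other entries zero. Hence
\begin{equation}\label{eq:shift}
D_{\bz[j,x]}-D_\bz=e\,W_j .
\end{equation}
The vector $W_j$ is orthogonal to $b(\theta,z_i)$ for $i\ne j$, so it is parallel to $G_\bz^{-1}\be_j$. Both have length between positive constants on bounded sets of $\theta$. On such sets the matrix $W$ with columns $W_j$ therefore has a bounded inverse. It is also Lipschitz in $\theta$.

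We now solve $\sum_jW_j\cdot\nabla\psi_j=K_\ell$ up to a small remainder. Put $d(\theta)=\ell+|\theta-\theta_0|$ and
\[
\Psi(\theta)=\int_\ell^\eta(\theta-\theta_0)K_\tau(\theta)\,\frac{d\tau}{\tau}.
\]
Since $\partial_\tau K_\tau=-\tau^{-1}\operatorname{div}((\theta-\theta_0)K_\tau)$, we have $\operatorname{div}\Psi=K_\ell-K_\eta$. The field $\Psi$ vanishes outside $B(\theta_0,\eta)$. Its integrand vanishes for $\tau<|\theta-\theta_0|$, so $|\nabla^i\Psi|\le Cd^{1-r-i}$ for $i=0,1,2$. Set $\psi^\circ=W(\theta_0)^{-1}\Psi$. Then $\sum_jW_j(\theta_0)\cdot\nabla\psi_j^\circ=\operatorname{div}\Psi$, and consequently
\[
\sum_jW_j\cdot\nabla\psi_j^\circ=K_\ell-K_\eta+\mathcal R,\qquad
\int|\mathcal R|\le C\int_{B(\theta_0,\eta)}|\theta-\theta_0|^{1-r}d\theta\le C\eta .
\]
To remove $K_\eta$, we integrate along the flow of $W_1$. With $\bz'=\bz[1,x]$, define
\[
\zeta(\theta)=\int_{-\infty}^0K_\eta\Big(T_g\big(\bz',\,g(\theta,\bz')+\tau\be_1\big)\Big)\,d\tau .
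\]
In the coordinates $\by=g(\theta,\bz')$, the field $W_1$ is $\partial/\partial y_1$ and $K_\eta$ has compact support. Thus $W_1\cdot\nabla\zeta=K_\eta$, and the $C^2$ norm of $\zeta$ on $B(0,M+1)$ is at most $C_\eta$. Put $\psi_1=\psi_1^\circ+\zeta$ and $\psi_j=\psi_j^\circ$ for $j>1$. On $B(0,M+1)$,
\begin{equation}\label{eq:psi}
\sum_jW_j\cdot\nabla\psi_j=K_\ell+\mathcal R,\qquad|\nabla^i\psi_j|\le C_\eta d^{1-r-i}\quad(i=0,1,2).
\end{equation}
The functions $\psi_j=\psi_j(\theta;x,\bz)$ are continuous in $(x,\bz)$ and do not depend on $f$ or $\rho$.

The factor is independent of the strikes, and $d$ changes by at most a factor of two between $\theta$ and $T$. For almost every $\bx$, Taylor's formula with \eqref{eq:T} and \eqref{eq:psi} therefore gives
\[
\Big|\E[\psi_j(T)\mid X=\bx]-\int\rho\,\big(\psi_j+\nabla\psi_j\cdot D_\bx\big)\Big|
\le C_\eta\int_\Theta\Big(\frac{\delta^2+\sigma}{d^{r}}+\frac{\delta^2}{d^{r+1}}\Big)\le\eta\delta .
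\]
The last inequality uses $\int_\Theta d^{-r}\le C\log(1/\ell)$, $\int_\Theta d^{-r-1}\le C/\ell$ and \eqref{eq:negl}. When we subtract two such expectations, the unknown term $\int\rho\psi_j$ cancels. By \eqref{eq:shift} and \eqref{eq:psi},
\begin{equation}\label{eq:key}
\Big\langle\sum_j\Big(\E\big[\psi_j(T)\mid X=\bz[j,x]\big]-\E\big[\psi_j(T)\mid X=\bz\big]\Big)\Big\rangle
=\Big\langle\int\rho\,e\,(K_\ell+\mathcal R)\Big\rangle+O(\eta\delta)=Q+O(\eta\delta).
\end{equation}
The implied constants do not depend on $\eta$.

By Fubini's theorem, the left side of \eqref{eq:key} equals $\E\,\phi(T,X)$, where
\begin{multline*}
\phi(\theta,\bx)=\frac1{|J||\cZ|\pi(\bx)}\sum_j\Big\{1_J(x_j)\int_I1_\cZ(\bx[j,z])\,\psi_j(\theta;x_j,\bx[j,z])\,dz\\
-1_\cZ(\bx)\int_J\psi_j(\theta;x,\bx)\,dx\Big\}.
\end{multline*}
Let $\hat Q$ be the sample mean of $\phi(T,X)$. We have
\[
|\phi(T,X)|\le C_\eta\,d(\theta)^{1-r}\Big(1+\ell^{-1}\sum_j1_J(X_j)\Big).
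\]
Since $r\ge3$, $\int d^{2-2r}\le C\ell^{2-r}$. It follows that $|\phi|\le C_\eta\ell^{-r}$ and $\E\phi^2\le C_\eta\ell^{1-r}$. Because $\delta\le\ell$, Bernstein's inequality bounds the probability of a deviation $\eta\delta$ by $2\exp(-c_\eta N\delta^2\ell^{r-1})$. This proves \eqref{eq:Q}.

\emph{Step 5: the update.} By a union bound, the estimates for $\hat A$ and $\hat Q$ hold at all grid points and all $v$, outside an event of the probability stated in the lemma. We work off that event and assume $2\eta\le a_0$.

Retain the points $\theta_0$ with $\hat A\ge2a_0$. All grid points in $\Theta^{\ell/2}$ are retained, and every retained point has $A\ge a_0$. At a retained point, \eqref{eq:QA} and \eqref{eq:Q} give $|\hat Q/\hat A-\bar e(\theta_0,v)|\le C\eta\delta$. Substituting these ratios in \eqref{eq:u} yields an estimate $\hat u(\theta_0,x_0)$ with error at most $C_1\eta\delta$.

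Let $g'$ be the first element of a fixed countable dense subset of $\cF$ such that $|g'-g-\hat u|\le2C_1\eta\delta$ at all retained points. Any element close enough to $f$ qualifies. On the exceptional event, if none qualifies, set $g'=g$.

Now $|g'-f|\le3C_1\eta\delta$ at the retained points, and every point of $\Theta\times I$ is within $2\ell$ of one of them. Put $\delta'=\|g'-f\|_\Theta$ and $\delta''=\max(\delta,\delta')$. By (F2), $\delta''\le1$ when $\delta_0$ is small. Lemma \ref{lem:interp}, applied with $\delta''$, gives
\[
\delta'\le3C_1\eta\delta+C\ell\,(\delta'')^{1-1/s}\le C\eta\,\delta''.
\]
Choose $\eta$ so that $C\eta\le1/2$. Then $\delta''=\delta$ and $\delta'\le\delta/2$.
\end{proof}

\subsection{Upper Bounds}\label{app:up}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:rates} and \ref{thm:noise}]
Take $\delta_0$ from Lemma \ref{lem:half} and $\sigma_0$ from Lemma \ref{lem:start}. Put
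\[
\delta_*=C_*\big((\log n/n)^{1/a}+\sigma\log(1/\sigma)\big),
\]
where the second term is zero if $\sigma=0$. If $\delta_*>\delta_0$ or $\sigma>\sigma_0$, the rule $\hat q=0$ satisfies the bound.

Otherwise, apply Lemma \ref{lem:start} to half of the markets. Then apply Lemma \ref{lem:half} successively with $\delta_k=2^{-k}\delta_0$, for all $k\ge0$ with $\delta_k\ge\delta_*$. At stage $k$ use $N_k=\lceil C_2\delta_k^{-a}\log n\rceil$ fresh markets, conditioning on the earlier blocks.

There are $O(\log n)$ stages and $\delta_k\ge n^{-1/a}$. We can therefore fix $C_2$ so that the total failure probability is $O(n^{-\beta})$. Next fix $C_*$ so large that the geometric sum $\sum_kN_k$ is at most $n/2$ and that the condition on $\sigma$ holds at every stage. The final model $\hat f\in\cF$ satisfies $\|\hat f-f\|_\Theta\le\delta_*$ with probability $1-O(n^{-\beta})$.

For a target with quotes $(\bx,\by)$, put $\hat\theta=T_{\hat f}(\bx,\by)$ and $\hat q=\partial_x^2\hat f(\hat\theta,\cdot)$. By (F3), $|\hat\theta-\theta|\le C\delta_*$. By (F2) and Lemma \ref{lem:interp},
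\[
L(\hat q)\le C\delta_*^{\min(1,\beta)}+C\delta_*^{1-2/s}\le C\delta_*^{\beta/s}.
\]
On the failure event the loss is bounded by a constant. Finally, $as=2\beta+r+3$ when $m=r$, and $as=r+1$ when $m>r$.
\end{proof}

\subsection{Lower Bounds}\label{app:low}

Let $V_0$ be a Black--Scholes call curve, and put $f_0(\theta,x)=V_0(x)+p_\theta(x)$. Here $p_\theta$ is the polynomial of degree less than $r$ with $p_\theta(\bx^*)=\theta-V_0(\bx^*)$. Let $\theta$ be uniform on a small fixed ball $\Theta$ centred at $\theta_c=V_0(\bx^*)$.

A small $C^2(I)$ perturbation of $V_0$ extends to a small $C^2$ perturbation with compact support in $(0,\infty)$. This preserves convexity and the behaviour at $0$ and $\infty$, so the perturbed curve is arbitrage-free. Hence, for $M$ large, Assumption \ref{as:f} holds for $f_0+u$ whenever $u$ has small $C^s$ norm and vanishes at the reference strikes.

We evaluate the loss at targets quoted at $\bx^*$. Their quotes equal $\theta$ in every model, so a rule must estimate $\partial_x^2f$ uniformly on $\Theta\times I$.

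Fix an interior point $x_0$ of $I$ that is not a reference strike. Fix smooth functions $\chi$ and $\varphi$, bounded by one and supported in the unit balls of $\R^r$ and $\R$, with $\chi(0)=1$ and $\varphi''(0)\ne0$. Below, $\kappa>0$ is a small constant. For small $\ell$, choose $H\asymp\ell^{-r}$ disjoint balls $B(\theta_k,2\ell)$ inside $\Theta$, and put
\[
u_k(\theta,x)=\kappa\ell^s\,\chi\Big(\frac{\theta-\theta_k}{\ell}\Big)\,\varphi\Big(\frac{x-x_0}{\ell}\Big).
\]
Any sum of distinct $u_k$ is an admissible perturbation, and $|\partial_x^2u_k(\theta_k,x_0)|\ge c\ell^\beta$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rates}(b)]
As in lower bounds for transport maps (H\"utter and Rigollet, 2021), the data see the perturbation through a Jacobian. Given the strikes $\bx$, apply the affine bijection $T_{f_0}(\bx,\cdot)$ to the quotes. Under $f_0$ the result is uniform on $\Theta$. Under $f_0+u_k$ it is
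\[
\theta+G_\bx^{-1}u_k(\theta,\bx),
\]
where $G_\bx$ is the constant Jacobian of $f_0$. This is a diffeomorphism of $\Theta$ with Jacobian determinant $1+O(\kappa\ell^{s-1})$. It is the identity outside $B(\theta_k,\ell)$, and it is the identity everywhere unless some strike is within $\ell$ of $x_0$. The $\chi^2$ divergence for one market is thus at most
\[
C\,\ell\cdot\ell^r\cdot\kappa^2\ell^{2s-2}=C\kappa^2\ell^{2s+r-1}.
\]
Take $\ell=(\log n/n)^{1/(2s+r-1)}$. The Kullback--Leibler divergence of the sample under $f_0+u_k$ from that under $f_0$ is at most $C\kappa^2\log n$. For small $\kappa$ this is less than $\frac1{10}\log H$. The hypotheses are pairwise separated by $c\ell^\beta$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives $R_n(r,0)\ge c\ell^\beta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rates}(c)]
Let $f=f_0+\sum_k\xi_ku_k$ with independent fair bits $\xi_k$, and take $\ell=(\kappa\log n/n)^{1/(r+1)}$. Say that a market visits $k$ if its factor lies in $B(\theta_k,\ell)$ and one of its strikes is within $\ell$ of $x_0$. These events are disjoint, and they have a common probability $p\le C\ell^{r+1}$.

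Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The probability that every $k$ is visited is therefore at most
\[
\big(1-(1-p)^n\big)^H\le\exp\big(-Hn^{-2C\kappa}\big),
\]
which tends to zero for small $\kappa$. Condition on all the factors and strikes. If some $k$ is not visited, the data are independent of $\xi_k$, and the conditional expected loss is at least $c\ell^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(a)]
We bound a total variation distance uniformly over strikes $\bx\in\cX_{r-1}$. This covers all $m<r$, because any tuple in $\cX_m$ extends to one in $\cX_{r-1}$.

Let $\lambda(\theta)$ be the coefficient of $x^{r-1}$ in $p_\theta$, so that $\lambda(\theta_c)=0$. The map $\theta\mapsto(f_0(\theta,\bx),\lambda(\theta))$ is an affine bijection, with bounds uniform in $\bx$. Let $w(\theta,x)$ be one fixed bump of the form above, centred at $(\theta_c,x_0)$, with support in the interior of $\Theta\times I$. For small $|\alpha|$, the map
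\[
\Phi_\alpha(\theta)=\big(f_0(\theta,\bx)+\alpha w(\theta,\bx),\ \lambda(\theta)\big)
\]
is a smooth diffeomorphism that agrees with $\Phi_0$ outside a compact subset of the interior of $\Theta$. The density of $\Phi_\alpha(\theta)$ thus has the form $h_0(\by,\lambda)+h(\by,\lambda,\alpha)$. Here $h$ is smooth, has bounded support in $(\by,\lambda)$, and has derivatives bounded uniformly in $\bx$. Since $\Phi_\alpha$ acts within each level set of $\lambda$, the formula remains valid when $\alpha$ is a function of $\lambda$.

For large $\omega$, put $\epsilon=\kappa\omega^{-s}$ and
\[
f_\pm(\theta,x)=f_0(\theta,x)\pm\epsilon\cos(\omega\lambda(\theta))\,w(\theta,x).
\]
Both models are admissible, and their RNDs at $(\theta_c,x_0)$ differ by at least $c\omega^{-s}$. Their quote densities at $\by$ differ by $\int\Gamma(\by,\lambda,\omega\lambda)\,d\lambda$, where
\[
\Gamma(\by,\lambda,\vartheta)=h(\by,\lambda,\epsilon\cos\vartheta)-h(\by,\lambda,-\epsilon\cos\vartheta).
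\]
Shifting $\vartheta$ by half a period changes the sign of $\Gamma$. Its Fourier series $\sum_j\Gamma_j(\by,\lambda)e^{ij\vartheta}$ therefore has no constant term. Integrating by parts $k\ge2$ times in $\lambda$ gives
\[
\Big|\int\Gamma_j(\by,\lambda)\,e^{ij\omega\lambda}\,d\lambda\Big|\le C_k(|j|\omega)^{-k}.
\]
Summing over $j\ne0$ and integrating over $\by$, the total variation distance for one market is at most $C_k'\omega^{-k}$. With $\omega=(2C_k'n)^{1/k}$, the distance for $n$ markets is at most $1/2$. Le Cam's two-point bound gives $R_n(m,0)\ge c_kn^{-s/k}$ for large $n$, and $k$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:noise}]
The risk is nondecreasing in $\sigma$, so it is at least $c\varrho_n$, and it remains to treat small $\sigma$. Compare $f_0$ without errors with
\[
f_0+\kappa\sigma\,\varphi\big((x-x_0)/\sigma^{1/s}\big),
\]
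observed with errors that cancel the bump. The data have the same law in the two models, while the RNDs differ by $c\sigma^{1-2/s}=c\sigma^{\beta/s}$ at $x_0$.
\end{proof}

\end{document}
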